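# Quitting alone and together: A sharp threshold for sabotaging the trust of a Bayesian group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many malicious agents it takes to mislead a group in the trust model of Meylahn, den Boer and Mandjes. In this model myopic Bayesian agents with a common Beta prior place trust in an institution of unknown trustworthiness $\vartheta$, until their estimate drops below a critical value $\theta_c$. We let everybody observe everybody, and we add to $N$ honest, unsuspecting agents some agents who act on invented experiences.

Fix $\vartheta>\theta_c$ and let $N$ grow. If experiences are shared, destroying trust takes a number of malicious agents proportional to $N$. If only actions are observed, any fixed number $k>\vartheta/\theta_c$ suffices: by quitting in the same round, they make every honest agent quit with high probability. This threshold is sharp. Arbitrarily many malicious agents, of whom at most $k<\vartheta/\theta_c$ quit per round, with high probability change no honest agent's behaviour.

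A vanishing fraction of malicious agents still suffices when honest agents allow for a small, fixed share of neighbours who quit at independent random times. In the opposite direction, no finite number of malicious agents can sustain trust in an untrustworthy institution through actions alone.

**Keywords.** trust, learning, social influence, misinformation, critical mass

## 1. Introduction

People who rely on an institution rarely hear a full account of how it treats others. More often they only see who stays and who leaves. A departure is easy to stage, so it is natural to ask how many staged departures a well-founded trust can withstand.

Meylahn, den Boer and Mandjes [1] provide a setting for this question. Their agents learn about an institution from experience, and quit for good once they expect the next interaction to be unprofitable. They compare two forms of communication between a pair of agents: *observable rewards* (OR), in which experiences are shared, and *observable actions* (OA), in which only staying and quitting are seen. Their simulations indicate that both forms help, and that OA sometimes helps more. They propose larger groups and malicious agents as topics for further study.

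We show that with these two extensions OA is no longer a substitute for OR. Under OR, a larger group resists more sabotage. Under OA, a group of any size can be driven away from a trustworthy institution by a bounded number of agents. When an abuse of trust costs at least as much as honoured trust pays, that number is two.

### 1.1. Related literature

#### 1.1.1. Learning from exits

Rosenberg, Solan and Vieille [2] show that two players who see each other's irreversible exits, but not each other's payoffs, use cutoff strategies. Murto and Välimäki [3] find that in large exit games information is released in waves. Karamched *et al.* [4] show that a large clique of evidence accumulators can correct a wrong first decision, because the failure of others to follow is informative. These papers concern groups in which everyone is honest.

#### 1.1.2. Manipulation of social learning

In the sequential model of Bikhchandani, Hirshleifer and Welch [5], two early actions can start a wrong cascade. Rosas *et al.* [6] and Poojary and Berry [7] study Byzantine and fake agents in such sequences, where each agent has one signal and acts once. Manipulation of agents who receive signals repeatedly has been studied for non-Bayesian updating rules [8, 9]. Frick, Iijima and Ishii [10] show that small misperceptions about other agents can ruin Bayesian social learning.

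#### 1.1.3. Relevance and perspective

A sequential cascade exploits agents who have little evidence of their own. The attack studied here succeeds after the group has reached the right conclusion, at a time when each of its $N$ members has of the order of $N$ personal experiences supporting that conclusion. We are not aware of an earlier threshold of this kind, nor of an earlier analysis of malicious agents in the model of [1].

### 1.2. Contribution

Table 1 summarises our results for a large, fully connected group of unsuspecting agents.

| Aim of the malicious agents | OR | OA |
|---|---|---|
| Destroy trust when $\vartheta>\theta_c$ | about $(\vartheta/\theta_c-1)N$ are needed and suffice | $\lceil\vartheta/\theta_c\rceil$ are needed and suffice, if $\vartheta/\theta_c\notin\mathbb N$ |
| Sustain trust forever when $\vartheta<\theta_c$ | about $N(\theta_c-\vartheta)/(1-\theta_c)$ suffice | no finite number suffices |

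*Table 1. Number of malicious agents that mislead $N$ honest agents.*

The main result is Theorem 6. It gives an explicit attack which requires no knowledge of the honest agents' experiences. It also gives a matching lower bound, valid against an adversary who knows all experiences in advance and controls any number of agents. The lower bound shows that the decisive quantity is the number who quit *in the same round*. Theorem 7 extends the attack to mildly suspicious agents, and Theorem 8 treats untrustworthy institutions.

### 1.3. Organisation of paper

We define the model in §2. In §3 we settle the OR model and describe the OA model through a sequence of cutoffs. The main results are in §4 and are discussed in §5. All proofs are in Appendix A.

## 2. Model for a group with malicious agents

There are $N\ge1$ honest agents and $K\geq 0$ malicious agents, and we put $M=N+K$. Agent $i$ has a *record* $X_{i,1},X_{i,2},\ldots\in\{0,1\}$, in which $1$ (a success) stands for honoured trust and $0$ (a failure) for abused trust. The agent's *count* at time $t$ is $S_{i,t}=X_{i,1}+\dots+X_{i,t}$. The entries of the honest records are independent Bernoulli variables with mean $\vartheta\in(0,1)$.

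As in [1], a success pays $r\in\mathbb N$ and a failure costs $c\in\mathbb N$, so that the critical trustworthiness is $\theta_c=c/(c+r)$. The common prior has density proportional to $P_0(\theta)=\theta^{\alpha-1}(1-\theta)^{\beta-1}$, with $\alpha,\beta\in\mathbb N$. We assume that agents are willing to start, that is, $u_{\rm crit}:=r\alpha-c\beta+1\ge1$.

In round $t$ each active agent places trust and sees the $t$-th entry of their record. At the end of the round they quit for good if their posterior mean is below $\theta_c$. Under OR they know at that moment the first $t$ entries of all records. Under OA they know the first $t$ entries of their own record, and who quit in each of the rounds $1,\dots,t-1$. For two honest agents these are the models of [1].

The malicious records are chosen by an adversary, who may know $\vartheta$ and all honest records, including future entries. Every agent applies the same decision rule. Except in §4.2, this rule is computed on the assumption that all $M$ records are honest. A malicious agent therefore only does what an honest agent could conceivably have done, and Bayes' rule always applies.

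### 2.1. Quantities of interest

Let $\tau_i\in\mathbb N\cup\{\infty\}$ be the round in which agent $i$ quits. Define
$$a=\lceil u_{\rm crit}/c\rceil,\qquad p(\theta)=(1-\theta)^a .$$
A lone agent with count $x$ quits in round $t$ if $c(t-x)-rx\ge u_{\rm crit}$. This is first possible in round $a$, and then only for $x=0$. Under OA nothing is communicated before that time, so every agent whose record starts with $a$ failures quits in round $a$. We call these agents *early quitters*. Our interest is in what happens to the other honest agents.

The parameters $c,r,\alpha,\beta,\vartheta$ are fixed throughout. The letters $C$ and $\gamma$ denote positive constants that do not depend on $N$, $K$ or the records. *With high probability* means with probability at least $1-Ce^{-\gamma N}$.

## 3. Trusting together

### 3.1. Observable rewards (OR)

When records are pooled, a malicious agent carries the same weight as an honest one.

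**Proposition 1** (Misleading a group under OR). *Fix $\kappa>0$.*

1. *Let $\vartheta>\theta_c$. If $K\le\kappa N$ and $\kappa<\vartheta/\theta_c-1$, then with high probability nobody ever quits, whatever the malicious records. If $K>(\vartheta/\theta_c-1)N$, then malicious records consisting of failures make everybody quit almost surely.*
2. *Let $\vartheta<\theta_c$. If $K\ge\kappa N$ and $\kappa>(\theta_c-\vartheta)/(1-\theta_c)$, then with high probability malicious records consisting of successes keep everybody trusting forever.*

### 3.2. Observable actions (OA)

From here on we consider OA. Call a function $f>0$ on $(0,1)$ *favourable* if $\int_0^1(\theta-\theta_c)f(\theta)\,d\theta\ge0$. An agent stays exactly when their posterior density is favourable. For $g>0$ we have
$$f\text{ favourable and }(\theta-\theta_c)\big(g(\theta)-g(\theta_c)\big)\ge0\text{ for all }\theta\quad\Longrightarrow\quad fg\text{ favourable},\tag{1}$$
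because $\int(\theta-\theta_c)fg\ge g(\theta_c)\int(\theta-\theta_c)f$.

Let $n_t$ be the number of agents active in round $t$, and $j_t$ the number who quit in that round. Under $\mathbb P_\theta$, let $S_t$ be the count of a single Bernoulli($\theta$) record. Starting from $s_0=0$ and $Y_0=1$, define recursively
$$f_{t,x}(\theta)=P_0(\theta)\,\theta^x(1-\theta)^{t-x}\,Y_{t-1}(\theta)^{n_t-1}\prod_{v<t:\,j_v>0}Q_v(\theta)^{j_v},\tag{2}$$
$$s_t=\min\{x\in\{s_{t-1},\dots,t\}: f_{t,x}\text{ is favourable}\},$$
$$Y_t(\theta)=\mathbb P_\theta(S_v\ge s_v\text{ for all }v\le t),\qquad Q_t=Y_{t-1}-Y_t .$$
If no $x$ qualifies, we put $s_t=t+1$. This is the many-agent form of the recursion in [1]. Call round $t$ *live* if $s_t>s_{t-1}$.

**Lemma 2** (Cutoffs). *An agent who is active in round $t$ with count $x$ has posterior density proportional to $f_{t,x}$, and quits if and only if $x<s_t$. Agents can quit only in live rounds. In a live round $t$, an agent whose record is $s_{t-1}$ successes followed by failures does quit.*

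We measure the direction of a piece of evidence $g$ by its *score* $Dg=\theta(1-\theta)(\log g)'$. Scores add over products. For a non-empty event $A$ determined by the first $t$ entries of a record,
$$D\,\mathbb P_\theta(A)=\mathbb E_\theta[S_t\mid A]-\theta t.\tag{3}$$
The law of $S_t$ given $A$ has a monotone likelihood ratio in $\theta$, so it is stochastically increasing in $\theta$.

For a live round with $s_t\le t$, let $\pi_t=Q_t/Y_{t-1}$ be the chance that an active agent quits. Let $y_t$, $q_t$ and $z_t$ be the $\mathbb P_\theta$-means of $S_t$ given that the agent is active in round $t$, quits in round $t$, and stays beyond round $t$, respectively. Then $\pi_t$ is non-increasing in $\theta$, the three means are non-decreasing in $\theta$, and
$$y_t=\pi_tq_t+(1-\pi_t)z_t,\qquad q_t+1\le s_t\le z_t.\tag{4}$$

**Lemma 3** (Shape of beliefs). *Every $f_{t,x}$ is log-concave. In a live round with $s_t\le t$, the following hold for each $\theta\in(0,1)$.*

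1. *If $\pi_t\le1/2$, then $q_t\ge s_t-C_0\sqrt t$, for an absolute constant $C_0$.*
2. *If $s_t\le\lambda t$ with $\lambda<1$, then $-\log(1-\pi_t)\le C_1\pi_t(s_t-q_t)$, where $C_1$ depends only on $\lambda$ and $\theta$.*
3. *We have $y_t\le\theta t+\sqrt{(t/2)\log(1/Y_{t-1})}$.*

The next lemma lets us compare two posteriors without evaluating either. Its constant does not depend on how concentrated they are.

**Lemma 4** (Comparison). *For $0<\theta_0<\theta_c<\theta_1<1$ there is an $L>0$ with the following property. Let $f>0$ be log-concave, let $g>0$ be differentiable, and let $fg$ be integrable.*

1. *If $f$ is favourable and $(\log g)'\ge L$ on $(0,\theta_1]$, then $fg$ is favourable.*
2. *If $\int(\theta-\theta_c)f\le0$ and $(\log g)'\le-L$ on $[\theta_0,1)$, then $fg$ is not favourable.*

The conditions on $g$ follow from $Dg\ge L\theta$ and from $Dg\le-L$, respectively.

If there are few early quitters, the group becomes so confident that for a long time no record at all could justify quitting.

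**Lemma 5** (Quiet period). *Let $\theta_0,\theta_1,L$ be as in Lemma 4, and let $T$ be the first live round after $a$. If $\Delta:=(M-1)p(\theta_1)-j_a\ge a+L+1$, then*
$$\Delta-L<T\le CM,\qquad s_T=2 .$$

## 4. Quitting alone and together

### 4.1. A trustworthy institution

**Theorem 6** (Sharp threshold for sabotage). *Let $\vartheta>\theta_c$ and fix $k\in\mathbb N$.*

1. *Suppose $k>\vartheta/\theta_c$, and let there be $k$ malicious agents, each with record $(1,0,0,\dots)$. With high probability they quit together in a round $T\le CN$, and every remaining honest agent quits in round $T+1$.*
2. *Suppose $k<\vartheta/\theta_c$. With high probability the honest records have the following property. For every $K$, and all malicious records under which at most $k$ malicious agents quit in each round, every honest agent other than the early quitters places trust forever.*

If $c\ge r$, then $1<\vartheta/\theta_c<2$ for every trustworthy institution. In that case two agents quitting together bring down the whole group, while any number quitting one at a time have no effect. A more optimistic prior does not move the threshold.

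The value $\vartheta/\theta_c$ has a simple explanation. An agent who quits at the end of the quiet period must have seen about $T$ failures, just enough to offset all public evidence. The first departure thus cancels the evidence supplied by the whole group, whatever its size. The other $k-1$ departures add about $(k-1)T$ failures. An honest agent pools these with their own $\vartheta T$ successes in $T$ trials, and arrives at a success frequency of $\vartheta/k$.

The second part takes more work, because the adversary can try to raise the cutoff through a long sequence of small walkouts. The proof shows that this defeats itself. If a cutoff is demanding, the fact that most agents pass it is strong good news, which starts a new quiet period of corresponding length.

Taking $K=0$ shows that in an honest group the quitting probability tends to $(1-\vartheta)^a$. This is less than that of a lone agent, so the benefit observed in [1] does carry over to large honest groups.

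**Example 1** (Two against twenty). Take $c=r=1$ and $\alpha=\beta=2$, so that $a=1$. Let $N=20$, and add two malicious agents with record $(1,0,0,\dots)$. Suppose six honest agents fail in round 1. An agent with count 1 in round $t\geq2$ then has a Beta$(18,7+t)$ belief, so the next live round is $T=12$. If only the two malicious agents quit in that round, then
$$f_{13,x}(\theta)=\theta^{x+16}(1-\theta)^{42-x}\big(1-(1-\theta)^{11}\big)^{13}.$$
For $x=12$ the first two factors form a Beta$(29,31)$ density. Under that density the last factor, which is at most 1, has mean at least $1-13\prod_{i=0}^{10}\frac{31+i}{60+i}>0.98$. The posterior mean is therefore below $(29/60)/0.98<1/2$. Even an agent whose trust was honoured in twelve of thirteen rounds quits. ♣

### 4.2. Wary agents

One might expect the attack to fail once agents accept that a departure need not reflect experience. Suppose therefore that agents believe each of the others to be *erratic*, independently, with probability $\eta$. An erratic agent is believed to quit in a round drawn from a law $\nu$ on $\mathbb N$, independently of everything else. In (2) this replaces $Y_t$ and $Q_t$ by
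$$\tilde Y_t=(1-\eta)Y_t+\eta\sum_{v>t}\nu(v),\qquad \tilde Q_t=(1-\eta)Q_t+\eta\,\nu(t).\tag{5}$$
The actual group still consists of honest and malicious agents, who now use the cutoffs resulting from (5).

**Theorem 7** (Sabotage of wary agents). *Let $\vartheta>\theta_c$. There is an $\eta_0>0$ such that, for every fixed $\eta\le\eta_0$ and every fixed $\nu$, some number $K_N=o(N)$ of malicious agents can make all honest agents quit with high probability. If $\nu$ has an exponentially decaying tail, then $K_N$ can be taken bounded.*

### 4.3. An untrustworthy institution

Against the opposite kind of manipulation, OA is the more robust model.

**Theorem 8** (Guaranteed quitting). *Let $\vartheta<\theta_c$, in the model of §2. For each honest agent $i$ there is a random variable $V_i$ with finite mean, depending only on their own record, such that*
$$\tau_i\le(N+K)\,V_i$$
*for all $N$, $K$ and all malicious records. Conversely, if $K\ge CN$ and the malicious records consist of successes, then every honest agent other than the early quitters has $\tau_i\ge\gamma K$.*

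## 5. Discussion

### 5.1. General conclusions

For large, fully connected groups of unsuspecting agents, we draw three conclusions.

- Sharing experiences gives protection against sabotage in proportion to the size of the group. Observing actions gives protection that grows with neither size nor optimism.
- Under OA, coordination matters more than numbers. Whether a collapse can be forced depends on how many malicious agents may quit at once.
- OA is asymmetric. A few agents can end justified trust for good, whereas unjustified trust can only be prolonged, by an expected time at most linear in the size of the group.

### 5.2. Reflection and context

It was found in [1] that neither communication model dominates the other. The same holds for robustness, with differences that are unbounded in both directions. The corrective effect of agents who do not follow, seen in [4], drives our lower bound. It offers no protection against a sufficiently large walkout, after which nobody is left to provide the correction.

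### 5.3. Future work

Theorem 6 leaves open the boundary case $k=\vartheta/\theta_c$, which concerns at most finitely many values of $\vartheta$. We have no matching lower bound in Theorem 7. That theorem also does not cover agents who suspect coordination, or who believe that everyone may leave at a constant rate. Finally, our proofs rely on a common public history, and we do not know whether sparse networks are more resistant.

## A. Appendix: Proofs of results

### A.1. Proof of Proposition 1 (Misleading a group under OR)

Let $\Sigma_t$ be the sum of all counts. All agents quit at the first $t$ with $(c+r)(\theta_cMt-\Sigma_t)\ge u_{\rm crit}$. For fixed $\delta>0$, Hoeffding's inequality shows that the honest counts sum to at least $(\vartheta-\delta)Nt$ for all $t$, except with probability at most $\sum_{t\geq1}e^{-2\delta^2Nt}$. For small $\delta$ this gives $\Sigma_t\ge\theta_cMt$ for all $t$ in both high-probability claims. In the remaining claim, $\Sigma_t/t\to N\vartheta<\theta_cM$ almost surely. ∎

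### A.2. Proof of Lemma 2 (Cutoffs)

We use induction on $t$. A given history of departures before round $t$ determines $s_1,\dots,s_{t-1}$. It occurs exactly when each departed agent's record first violates the cutoffs in their round of departure, and each active agent's record violates none. Agents regard the records as independent given $\theta$, so Bayes' rule gives (2).

Active counts lie in $\{s_{t-1},\dots,t\}$. Since $f_{t,x+1}/f_{t,x}=\theta/(1-\theta)$ is increasing, (1) shows that the counts which stay are those with $x\ge s_t$. Finally, the record of $s_{t-1}$ successes followed by failures has count $\min(v,s_{t-1})\ge s_v$ at each $v<t$, and count $s_{t-1}$ at time $t$. ∎

### A.3. Proof of Lemma 3 (Shape of beliefs)

A non-negative sequence $w(0),\dots,w(t)$ is *ultra log-concave of order $t$*, or ULC($t$), if its support is an interval and $w(x)/\binom tx$ is log-concave. We use two published facts.

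- The convolution of a ULC($t$) sequence and a ULC($t'$) sequence is ULC($t+t'$) [11].
- If $w$ is ULC($t$), then $\sum_xw(x)\theta^x(1-\theta)^{t-x}$ is log-concave on $(0,1)$ [12, Theorem 2].

Let $w_t(x)$ be the number of records of length $t$ with $x$ successes that pass $s_1,\dots,s_{t-1}$. We obtain $w_{t+1}$ by restricting $w_t$ to $x\ge s_t$ and convolving with $(1,1)$. Hence $w_t$ is ULC($t$), as are its restrictions to $x\ge s_t$ and to $x<s_t$. These restrictions are the coefficients of $Y_t$ and $Q_t$. So all factors in (2) are log-concave, and $f_{t,x}$ is too.

Now drop the index $t$ from $s,\pi,q,y$. Let $\ell(x)\propto w_t(x)\theta^x(1-\theta)^{t-x}$ be the law of the count $S$ of an active agent.

*Part 1.* Consider any ULC($t$) probability law $h$, with a mode $m$. Inside its support,
$$\frac{h(x+1)h(x-1)}{h(x)^2}\le\frac{x}{x+1}\le e^{-1/t}.$$
It follows that $h(m\pm(i+1))\le e^{-i/t}h(m\pm i)$ for $i\ge0$. Conditionally on either side of $m$, the distance to $m$ is therefore dominated in likelihood ratio by the law proportional to $e^{-i(i-1)/(2t)}$ on $i\ge0$. The mean distance to $m$ is thus at most $C'\sqrt t$, with $C'$ absolute.

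Let $m$ be a mode of $\ell$. If $\pi\le1/2$, then $S\ge s$ with probability at least $1/2$, so $m\ge s-2C'\sqrt t$. The law $\ell$ conditioned on $S<s$ is ULC($t$) with mode $\min(m,s-1)$. Hence $q\ge\min(m,s-1)-C'\sqrt t\geq s-(3C'+1)\sqrt t$.

*Part 2.* Changing a failure into a success preserves passing the cutoffs. Double counting gives $(t-x)w_t(x)\le(x+1)w_t(x+1)$. So $\ell(x+1)\ge\rho\,\ell(x)$ for $x<s$, where $\rho=(1-\lambda)\theta$. Consequently
$$\mathbb P(S\ge x)\le(1+1/\rho)\,\mathbb P(S\ge x+1)\qquad\text{for all integers }x<s.$$
Put $d=\mathbb E(s-S)^+=\pi(s-q)\ge\pi$. By Markov's inequality $\mathbb P(S\ge s-\lfloor2d\rfloor)\ge1/2$, and so $1-\pi\ge\frac12(1+1/\rho)^{-2d}$.

If $\pi\ge1/2$, then $2d\ge1$, and $-\log(1-\pi)\le2d\log(2+2/\rho)$. If $\pi<1/2$, then $-\log(1-\pi)\le2\pi\le2d$.

*Part 3.* For $\xi>0$, Jensen's inequality and Hoeffding's lemma give
$$e^{\xi(y-\theta t)}\le\mathbb E_\theta e^{\xi(S_t-\theta t)}/Y_{t-1}\le e^{\xi^2t/8}/Y_{t-1}.$$
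Take logarithms and optimise over $\xi$. ∎

### A.4. Proof of Lemma 4 (Comparison)

In part 1 we prove the strict inequality $\int(\theta-\theta_c)fg>0$. Part 2 then follows by the reflection $\theta\mapsto1-\theta$.

Normalise $g(\theta_c)=1$ and put $\delta=(\theta_1-\theta_c)/2$. Then $g\le1$ on $(0,\theta_c]$, and $g(\theta)\ge e^{L(\theta-\theta_c)}$ on $[\theta_c,\theta_1]$. Since $f$ is unimodal, one of two cases applies.

*Case 1: $f$ is non-decreasing on $(0,\theta_c+\delta]$.* On this interval $(\theta-\theta_c)f(\theta)\ge(\theta-\theta_c)f(\theta_c)$. Discarding the non-negative contribution of larger $\theta$,
$$\int(\theta-\theta_c)fg\ \ge\ f(\theta_c)\Big(\int_0^\delta we^{Lw}\,dw-1\Big).$$

*Case 2: $f$ is non-increasing on $[\theta_c+\delta,1)$.* As $f$ is favourable, $\int(\theta-\theta_c)fg\ge\int(\theta-\theta_c)f\,(g-1)$. The last integrand is non-negative on $(0,\theta_1]$. It is at least $\delta f(\theta_1)(e^{L\delta}-1)$ on $[\theta_c+\delta,\theta_1]$, and at least $-f(\theta_1)$ on $[\theta_1,1)$. Hence
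$$\int(\theta-\theta_c)fg\ \ge\ f(\theta_1)\big(\delta^2(e^{L\delta}-1)-1\big).$$

Both bounds are positive once $L$ is large in terms of $\delta$. ∎

### A.5. Proof of Lemma 5 (Quiet period)

By §2.1, $s_a=1$, $Q_a=p$ and $Y_a=1-p$. For $a<t\le T$ we therefore have $f_{t,1}=P_0\,g$, where $g=\theta(1-\theta)^{t-1}p^{j_a}(1-p)^{M-1-j_a}$. Since $Dp=-a\theta$ and $D(1-p)=a\theta p/(1-p)$,
$$Dg=1-\theta t+\frac{a\theta}{1-p}\big((M-1)p-j_a\big).\tag{6}$$
On $(0,\theta_1]$ this is at least $\theta(\Delta-t)$. The prior is favourable and log-concave, so by Lemma 4 count 1 stays whenever $t\le\Delta-L$. Thus $T>\Delta-L\ge a+1$.

For the upper bound, $1-p\ge a\theta(1-\theta)^{a-1}$ gives $0\le D(1-p)\le1$. So $Df_{t,1}\le\alpha+M-\theta t$. Compare $f_{t,1}$ with $\theta^{c-1}(1-\theta)^{r-1}$, which is log-concave, has mean exactly $\theta_c$ when normalised, and has score at least $-r$. By Lemma 4, $f_{t,1}$ is not favourable once $\theta_0t\ge M+\alpha+r+L$. Hence $T\le CM$.

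Finally, $T\geq a+2$ gives $f_{T,2}=\theta f_{T-1,1}$. This is favourable by (1), so $s_T=2$. ∎

### A.6. Proof of Theorem 6 (Sharp threshold for sabotage)

We may assume that $N$ is large. Given $\theta_1\in(\theta_c,\vartheta)$ and $\zeta\in(0,\vartheta)$, put $\varepsilon=(p(\theta_1)-p(\vartheta))/4$. Let $G$ be the event that

- at most $(p(\vartheta)+\varepsilon)N$ honest agents are early quitters, and
- $|S_{i,t}-\vartheta t|\le\zeta t$ for all honest $i$ and all $t\ge\varepsilon N$.

By Hoeffding's inequality and a union bound, $G$ holds with high probability. The rest of the proof is deterministic on $G$. In both parts at most $k$ malicious agents quit in round $a$, so $\Delta\ge3\varepsilon N-k-1$. Lemma 5 gives $T\ge\varepsilon N$ and $s_T=2$.

**Part 1.** Choose $\theta_0<\theta_c$ and $\zeta$ such that $\vartheta+\zeta<k\theta_0$, and take any $\theta_1\in(\theta_c,\vartheta)$. By Lemma 5, $T\le CN$. In round $T$ the malicious agents have count 1 and all honest agents have count at least 2. So exactly the $k$ malicious agents quit.

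By (2), $f_{T+1,x}=f_{T,1}\,g$, where
$$g=\theta^{x-1}(1-\theta)^{2-x}\,\pi_T^{\,k}\,(1-\pi_T)^{n_T-1-k},\qquad \pi_T=\frac{a\theta(1-\theta)^{T-1}}{1-p}.$$
We have $-T\le D\pi_T\le1-\theta T$. On $[\theta_0,1)$ we also have $\pi_T\le a(1-\theta_0)^{T-1}$, so $D(1-\pi_T)=-\pi_TD\pi_T/(1-\pi_T)$ is exponentially small in $N$ there. Uniformly on $[\theta_0,1)$, it follows that
$$Dg\le x+k-k\theta_0T+o(1).$$
Every honest agent has $x\le(\vartheta+\zeta)(T+1)$, for which the right-hand side is below $-L$. The function $f_{T,1}$ is log-concave and not favourable. By Lemma 4, $f_{T+1,x}$ is not favourable either, so every remaining honest agent quits.

**Part 2.** Choose $\theta_1$ and $\zeta$ such that $k\theta_1<\lambda:=\vartheta-\zeta$. We show by induction over the live rounds $t\ge T$ that
$$s_t\le\lambda t,\qquad \log\frac{Y_a(\theta_1)}{Y_{t-1}(\theta_1)}\le\frac{Bt}{N},\tag{7}$$
where the constant $B$ is fixed in Step 2. On $G$, the first inequality implies that no honest agent quits in round $t$, so (7) proves the theorem. It holds at $t=T$.

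Assume (7) for all live rounds from $T$ up to and including $t$. If there is no later live round we are done, so let $t'$ be the next one. Drop the index $t$ from $s,n,j,\pi,y,q,z$. By the induction hypothesis, $j\le k$ and $n\ge(1-p(\vartheta)-\varepsilon)N$.

*Step 1: relating consecutive live rounds.* By (2), $f_{t',x}=f_{t,s}\,g$, where
$$g=\theta^{x-s}(1-\theta)^{t'-t-(x-s)}\,\pi^j(1-\pi)^{n-1-j}.$$
By (3) and (4), $D\pi=q-y=-(1-\pi)(z-q)$ and $D(1-\pi)=z-y=\pi(z-q)$. Therefore
$$Dg=x-s-\theta(t'-t)+\psi,\qquad \psi:=\big((n-1)\pi-j\big)(z-q).$$
Take $x=s_{t'}-1$. Then $f_{t',x}$ is not favourable, whereas $f_{t,s}$ is favourable and log-concave. By Lemma 4 there is a $\theta^*\in(0,\theta_1]$ with $Dg(\theta^*)<L$. Hence
$$s_{t'}<s+\theta_1(t'-t)+L+1-\psi(\theta^*).\tag{8}$$
Since $s_{t'}\ge s+1$, we also obtain
$$\psi(\theta^*)\le(L+1)(t'-t).\tag{9}$$

*Step 2: the second inequality in (7).* Suppose first that $(n-1)\pi(\theta_1)\ge2k$. Monotonicity in $\theta$ and (4) give
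$$\psi(\theta^*)\ge\tfrac12(n-1)\,\pi(\theta_1)\big(s-q(\theta_1)\big).$$
Lemma 3(2) and (9) now yield
$$-\log(1-\pi(\theta_1))\le\frac{2C_1(L+1)(t'-t)}{n-1}.$$
If instead $(n-1)\pi(\theta_1)<2k$, then $-\log(1-\pi(\theta_1))\le4k/(n-1)$.

In both cases the bound is at most $B(t'-t)/N$, for a constant $B$ determined by $C_1$, $L$, $k$ and the lower bound on $n/N$. Since $Y_{t'-1}=Y_t=(1-\pi)Y_{t-1}$, the second inequality in (7) holds at $t'$.

*Step 3: the first inequality in (7).* If $\pi(\theta^*)>1/2$, then $\psi(\theta^*)\ge(n-1)/2-k\ge L+1$. In that case (8) gives $s_{t'}\le s+\theta_1(t'-t)\le\lambda t'$.

Suppose now that $\pi(\theta^*)\le1/2$. Since $n-1\ge j$, we have
$$-\psi\le j(1-\pi)(z-q)\le k(y-q).$$
Applying Lemma 3(1) at $\theta^*$, and using $k\ge1$,
$$s-\psi(\theta^*)\le s+ky(\theta^*)-ks+kC_0\sqrt t\le ky(\theta_1)+kC_0\sqrt t .$$
Lemma 3(3), the hypothesis (7) and $t\ge\varepsilon N$ give $y(\theta_1)\le\theta_1t+Ct/\sqrt N$. Substituting into (8),
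$$s_{t'}\le k\theta_1t+Ct/\sqrt N+\theta_1(t'-t)\le\lambda t' .$$
The required size of $N$ does not depend on $t$, $K$ or the malicious records. This completes the induction. ∎

### A.7. Proof of Theorem 7 (Sabotage of wary agents)

Lemma 2 holds for the posteriors given by (5), with the same proof, and the cutoffs up to round $a$ are unchanged. We shall not need these posteriors to be log-concave.

Fix $\theta_1\in(\theta_c,\vartheta)$ and $\zeta=\vartheta-\theta_c$, and work on the event $G$ of A.6. Put $\eta_0=\varepsilon$ and $b=\theta_c/6$. Let $K\le N$, and let all malicious records begin with a success. In Steps 1–3, the cutoffs are those of the history in which nobody quits after round $a$, and $n=M-j_a$. All estimates are uniform in $K\le N$.

*Step 1: the quiet period.* Put $\tilde p=(1-\eta)p$. We have $D\tilde Q_a\ge-a\theta$. For $t>a$, up to and including the next live round, we have $D\tilde Y_{t-1}\ge a\theta\tilde p/(1-\tilde p)$. So (6) holds as a lower bound with $\tilde p$ in place of $p$. Since $(M-1)\tilde p(\theta_1)-j_a\ge2\varepsilon N-1$, the argument of A.5 shows that no round in $(a,\varepsilon N]$ is live.

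*Step 2: the cutoff reaches $bt$.* Let $U$ be the first $t\ge\varepsilon N$ with $s_t\ge bt$. Whenever $s_t\le3bt$, Hoeffding's inequality and (3) give
$$Q_t\le e^{-2b^2t},\qquad\theta(1-\theta)|Q_t'|\le te^{-2b^2t}\qquad\text{on }[4b,1).\tag{10}$$
For $a\le t<U$, summing (10) over the live rounds in $(a,t]$ shows that $Y_t\ge3b$ and $0\le D\tilde Y_t\le C$ on $[4b,1)$. Also $D\tilde Q_a\leq0$. For $a<t\le U$ we therefore have $Df_{t,x}\le x-4bt+CN$ on that interval.

Take $x=\lceil bt\rceil$ and compare with $\theta^{c-1}(1-\theta)^{r-1}$ as in A.5, with $\theta_0=4b$. This count is not favourable once $t$ exceeds a constant multiple of $N$. Hence $U\le CN$.

*Step 3: the cutoff does not jump past $3bt$.* Put $s=s_{U-1}<bU$ and $m=\lceil bU\rceil$. Then $f_{U,s+m}=f_{U-1,s}\,g$, where
$$g=\theta^m(1-\theta)^{1-m}R^{\,n-1},\qquad R=1-\tilde Q_{U-1}/\tilde Y_{U-2}\le1 .$$
As $N\to\infty$ we have $\nu(U-1)\to0$. Together with Step 2, this gives $R\to1$ and $DR\to0$ uniformly on $[4b,1)$. On that interval $Dg\ge m-1-o(N)>0$.

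On $(0,4b]$, the factor $\theta^m(1-\theta)^{1-m}$ is at most $e^{-\gamma N}$ times its value at $\theta_c$, while $R(\theta_c)^{n-1}=e^{-o(N)}$. So $g\le g(\theta_c)$ there. By (1), $f_{U,s+m}$ is favourable. Thus $s_U\le3bU$, and (10) holds for all $t\in[\varepsilon N,U]$.

*Step 4: the walkout.* The ratio $Y_U/Y_a$ tends to $0$ at $\theta=b/2$, because $s_U\geq bU$. It tends to $1$ at $\theta=4b$, by (10). So it equals $1/2$ at some $\theta^\circ\in[b/2,4b]$, and there
$$\sum_{\varepsilon N\le t\le U}Q_t(\theta^\circ)=Y_U(\theta^\circ)\ge b/4 .$$
Put $\mu_t=\nu(t)+e^{-2b^2t}$ and $\delta_N=\sum_{t\ge\varepsilon N}\mu_t$. Some $t\in[\varepsilon N,U]$ satisfies $Q_t(\theta^\circ)\ge b\mu_t/(4\delta_N)$, and this round is live.

Give every malicious agent the record of $s_{t-1}$ successes followed by failures, so that they all quit in round $t$. No honest agent quits in rounds $a+1,\dots,t$, since $s_v\le3bv<\theta_cv$ in each live round $v$ among them. The cutoffs used above are therefore the actual ones up to round $t$.

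Now consider any count $x$ in round $t+1$. On $[5b,1)$, (10) gives $f_{t+1,x}\le\mu_t^K$. On $[\theta^\circ,\theta^\circ+1/N]$ we have $Y_t\ge b/4$, and also $Q_t\ge e^{-C}Q_t(\theta^\circ)$ because $|DQ_t|\le t\le CN$. The remaining factors of $f_{t+1,x}$ are together at least $e^{-CN}$ there. On this interval, therefore,
$$f_{t+1,x}\ge e^{-C_2N}(\mu_t/\delta_N)^K$$
for a constant $C_2$. The posterior mass of $[5b,1)$ is consequently at most $Ne^{C_2N}\delta_N^K$.

This bound tends to zero for $K=K_N:=\lceil(C_2+1)N/\log(1/\delta_N)\rceil$. Every posterior mean is then at most $5b+o(1)<\theta_c$, so all remaining agents quit. Since $\delta_N\to0$, we have $K_N=o(N)$. If $\nu$ has an exponentially decaying tail, then $\delta_N$ decays exponentially and $K_N$ is bounded. ∎

### A.8. Proof of Theorem 8 (Guaranteed quitting)

Fix $\vartheta<b_0<b_1<b_2<b_3<\theta_c$. Let $W$ be the least positive integer such that $S_{i,v}\le b_0v$ for all $v\ge W$. By Hoeffding's inequality, $W$ has finite mean.

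Suppose agent $i$ is active in a round $t\ge W$, so that $s_v\le S_{i,v}$ for all $v<t$. For $\theta\in[b_1,b_2]$ and $\theta'\ge b_3$, we bound the ratio of each factor of (2) at $\theta'$ to its value at $\theta$.

- *The prior and the agent's own record.* Since $S_{i,t}\le b_0t$, their combined ratio is at most $Ce^{-\gamma t}$.
- *Another active agent.* A record passes all earlier cutoffs if it starts with $W$ successes and afterwards keeps a running success frequency of at least $b_0$. Hence $Y_{t-1}(\theta)\ge\rho\,b_1^W$, where $\rho=\mathbb P_{b_1}(S_v\ge b_0v\text{ for all }v)>0$. The ratio is at most $1/(\rho\,b_1^W)$.
- *An agent who quit in round $v$.* The function $Q_v$ is a non-negative combination of monomials $\theta^x(1-\theta)^{v-x}$ with $x<S_{i,v}$. If $v\ge W$, each of them decreases on $[b_0,1)$, so the ratio is at most $1$. If $v<W$, the ratio is at most $b_1^{-W}$.

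Multiplying these bounds and integrating over $\theta$ and $\theta'$, the posterior mass of $[b_3,1)$ is at most $Ce^{-\gamma t}(\rho\,b_1^W)^{-M}$. For a suitable constant $C_3\in\mathbb N$, this is less than $\theta_c-b_3$ when $t= C_3MW$. The posterior mean is then below $\theta_c$. Thus $\tau_i\le MV_i$ with $V_i=C_3W$.

For the converse, fix any $\theta_1\in(\theta_c,1)$. No malicious agent is an early quitter, so $j_a\le N$ and $\Delta\ge Kp(\theta_1)-N$. If $K\ge CN$ with $C$ large, Lemma 5 gives $T\ge Kp(\theta_1)/2$. Nobody quits strictly between rounds $a$ and $T$, which proves the claim. ∎
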